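# Limits of Robust Losses for Learning a Random Kernel by Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Semidefinite programming (SDP) is made robust to noisy side-information by changing its loss. We determine how much this can achieve for the kernel of $n$ uniformly random unit vectors in dimension $d\ge3$, when all pairs are observed, $d$ is fixed and $n\to\infty$. An attacker rewrites a fraction $\alpha$ of every row, and a concave loss $\rho$ is minimized over all unit-diagonal kernels. Up to absolute constants, the largest $\alpha$ for which the global minimizer is always exact equals
$$\inf_{0<t\le1}\rho(t/\sqrt d)/\rho(t).$$
So the Geman, Laplace, log-sum and minimax concave losses have the same order of tolerance as the $\ell_1$ loss. The $\ell_p$ loss with $0<p<1$ tolerates $\Theta(d^{-p/2})$, and the $\ell_0$ loss tolerates a constant. Moreover, no permutation-invariant convex regularizer lifts a convex loss, or a loss with finite positive slope at zero, above $(1+o_d(1))\sqrt{2/(\pi d)}$.

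## 1 Introduction

Many methods learn a positive semidefinite (PSD) matrix from pairwise side-information. Examples are non-parametric kernel learning and maximum variance unfolding. Given observed similarities $T_{ij}$, a typical formulation is
$$\min_Z\ \sum_{i\ne j}\rho(|Z_{ij}-T_{ij}|)+\Phi(Z),\tag{1}$$
where $\rho$ is a loss and the convex function $\Phi$ collects the constraints and the regularizer.

Since the observations may come from attackers, [Hu and Yao, 2019] take $\rho(t)=t$ in place of the squared loss. They prove that the limit points of their algorithm are critical, test its robustness by experiment, and propose selecting the loss automatically as future work. The journal version [Yao *et al.*, 2022] adds four concave losses. An $\ell_1$ SDP for distances appeared earlier in [Cayton and Dasgupta, 2006]. These works leave open how the tolerable amount of corruption depends on the loss.

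The closest guarantees concern robust PCA with adversarial positions. For a $\mu$-incoherent matrix of rank $d$, a fraction of order $1/(\mu d)$ per row can be corrected by convex programming [Chandrasekaran *et al.*, 2011; Hsu *et al.*, 2011] or by alternating projections [Netrapalli *et al.*, 2014]. Similar orders are known for erasures [Chen *et al.*, 2013] and for well-conditioned distance matrices [Deng and Wang, 2025]. On random points, these bounds give order $1/d$. More recently, [Gong *et al.*, 2026] showed that under random corruption, spare columns turn the truth into a strict saddle of the factorized $\ell_1$ objective. In compressed sensing, concave penalties are compared through null space properties [Gribonval and Nielsen, 2007], and we use the same reduction.

In this paper, we find the tolerance of every concave loss for uniformly random points, with all pairs observed and $n$ large in terms of $d$. The contributions are as follows:

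- Over unit-diagonal kernels, the tolerance is given up to absolute constants by one growth ratio of the loss (Theorem 1). The guarantee is for global minimizers and needs no rank constraint.
- For convex losses, and for losses with finite positive slope at zero, a coalition of about $\sqrt{2/(\pi d)}\,n$ objects defeats (1) for every permutation-invariant convex $\Phi$ (Proposition 1). Within this class, selecting the loss can gain at most a constant factor over $\ell_1$.
- The kernel remains the unique PSD completion after an attacker erases a constant fraction of the off-diagonal entries in every row. The constant does not depend on $d$ (Corollary 1).

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_*$ the nuclear norm. The letters $c,C$ denote positive absolute constants, and $C$ may change from line to line. Sums over pairs run over ordered pairs with $i\neq j$. Proofs are in the Appendix.

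## 2 Robust SDP with a General Loss

### 2.1 Problem Formulation

Fix $d\ge3$. Let $x_1,x_2,\dots$ be independent and uniform on the unit sphere of $\mathbb R^d$, and let $Z^*_{ij}=\langle x_i,x_j\rangle$ for $i,j\le n$. All statements hold almost surely for all large $n$. Put
$$\kappa_d=\mathbb E|\langle x_1,x_2\rangle|.$$
Then $1/d<\kappa_d<1/\sqrt d$, and $\kappa_d\sim\sqrt{2/(\pi d)}$ as $d\to\infty$.

A symmetric set $\Omega$ of off-diagonal pairs is *$\alpha$-sparse* if it has at most $\alpha n$ pairs in each row. An *$\alpha$-attack* is a symmetric matrix $T$ that equals $Z^*$ outside such a set. The *tolerance* of (1) is the supremum of those $\alpha<1$ for which, almost surely for all large $n$, $Z^*$ is the unique minimizer under every $\alpha$-attack.

A *loss* is a nondecreasing function $\rho$ on $[0,\infty)$ with $\rho(0)=0$ and $\rho(t)>0$ for $t>0$. It may jump at zero. The basic instance of (1) is
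$$\min_{Z\in\mathcal E}\sum_{i\ne j}\rho(|Z_{ij}-T_{ij}|),\qquad \mathcal E=\{Z\succeq0:\ Z_{ii}=1\text{ for all }i\}.\tag{2}$$
Squared distances on $\mathcal E$ equal $2-2Z_{ij}$, so (2) also describes fitting distances between unit vectors.

### 2.2 Example Losses

For a concave loss, define
$$\omega(\rho,d)=\inf_{0<t\le1}\frac{\rho(t/\sqrt d)}{\rho(t)}.$$
Concavity gives $d^{-1/2}\le\omega\le1$.

**Example 1: Finite slope.** If $\rho'(0+)<\infty$, letting $t\to0$ gives $\omega=d^{-1/2}$. This covers $\ell_1$, and also the Geman, Laplace, log-sum and leaky minimax concave losses of [Yao *et al.*, 2022] with any fixed parameters.

**Example 2: Powers.** For $\rho(t)=t^p$ with $0<p\le1$, we have $\omega=d^{-p/2}$.

**Example 3: Counting.** For the $\ell_0$ loss $\rho(t)=\mathbf 1_{t>0}$, we have $\omega=1$.

## 3 Tolerance Analysis

### 3.1 Constructing the Attack

Suppose a coalition of objects tilts into a new dimension. Its internal similarities change by about $t$, while its similarities with other objects change by only about $t/\sqrt d$. The coalition therefore only needs to lie about its internal pairs.

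**Lemma 1.** *Let $\rho$ be concave and $4\omega(\rho,d)<\alpha<1$. Under some $\alpha$-attack, a matrix of rank at most $d+1$ has a smaller objective in (2) than $Z^*$.*

A regularizer might try to exclude the new dimension. To rule this out, we build a competitor that is an average of relabelings of $Z^*$.

**Proposition 1.** *Let $\Phi$ be convex, with $\Phi(Z^*)<\infty$ and $\Phi(PZP^\top)=\Phi(Z)$ for all permutation matrices $P$. It may take the value $+\infty$, and may depend on $n$ and on the unordered set of points. For a fixed loss $\rho$, some $\alpha$-attack makes $Z^*$ nonoptimal in (1) in each of the following cases:*

*(a) $\alpha=\kappa_d$, and $\rho$ is convex or satisfies $0<\rho'(0+)<\infty$;*

*(b) $\rho$ is concave and $10\liminf_{t\to0}\rho(t/\sqrt d)/\rho(t)<\alpha<1$.*

*The attack only changes pairs within a set of at most $\alpha n$ objects. The better matrix has rank bounded independently of $n$.*

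**Remark 1.** Proposition 1 covers trace penalties, spectral constraints, and even the convex hull of all relabelings of $Z^*$. By the rank bound, it also covers the corresponding factorized problems at the width $r\approx\sqrt m$ used by [Hu and Yao, 2019], where $m$ is the number of observed pairs. It does not cover a Laplacian regularizer built from informative features.

### 3.2 Bounding the Attacker's Gain

We now show that no attack is much better than that of Lemma 1. The main point is that a feasible perturbation cannot be large on a sparse set unless a constant fraction of its entries are at least about $1/\sqrt d$ times as large.

Fix $Z\in\mathcal E$ and put $H=Z-Z^*$. Let $\beta$ be a small absolute constant, chosen in the proof of Lemma 3. Let $q_i$ be the $\lceil\beta n\rceil$-th largest of $|H_{i1}|,\dots,|H_{in}|$, and let $q'_i$ be the $\lceil\sqrt\alpha\, n\rceil$-th largest. Let $q$ and $q'$ be the $\lceil\beta n\rceil$-th largest of the $q_i$ and of the $q'_i$. Appendix A.4 selects a *core* $J$ with
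$$|J|\ge(1-4\beta)n,\qquad q_j\le q\ \text{ and }\ q_j'\le q'\quad\text{for }j\in J.$$

Put $g_i=\sqrt d\,x_i$. Let $G$ have rows $g_i$, and let $G_J$ be $G$ with the rows outside $J$ set to zero. Define
$$\Pi=G(G_J^\top G_J)^{-1}G_J^\top,\qquad V=HG_J(G_J^\top G_J)^{-1},\qquad B=(G_J^\top G_J)^{-1}G_J^\top V,$$
and $W=(I-\Pi)H(I-\Pi)^\top$. The matrix $B$ is symmetric. Since $\Pi G=G$, we have $W=(I-\Pi)Z(I-\Pi)^\top\succeq0$, so we may write $W_{ij}=\langle w_i,w_j\rangle$.

Let $v_i$ be the rows of $V$, and put $b_i=v_i-Bg_i$. Then
$$\begin{aligned}H_{ij}&=\langle v_i,g_j\rangle+\langle g_i,v_j\rangle-g_i^\top Bg_j+W_{ij}\\&=\langle b_i,g_j\rangle+\langle g_i,b_j\rangle+g_i^\top Bg_j+W_{ij},\end{aligned}\tag{3}$$
with $\sum_{j\in J}b_jg_j^\top=0$ and $WG_J=0$. Finally, set
$$\Sigma_b=\frac1n\sum_{j\in J}b_jb_j^\top,\qquad \nu=\operatorname{tr}\Sigma_b^{1/2},\qquad \delta=\frac1n\sum_{j\in J}W_{jj}.$$

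**Lemma 2.** *For all sufficiently small $\beta$, we have $\nu\le C_1(\delta+\sqrt d\,q)+\|B\|_*$, where the absolute constant $C_1$ does not depend on $\beta$.*

The reverse direction uses the zero diagonal of $H$ and gains a small factor, which closes the estimate.

**Lemma 3.** *For a suitable absolute $\beta$, we have $\nu+\delta+\|B\|_*\le C\sqrt d\,q$. Moreover, for an absolute constant $C_2$,*
$$\frac1n\sum_{i=1}^n\big(W_{ii}-C_2\sqrt d\,q_i\big)_+\le C_2\sqrt d\,q.$$

Lemmas 2 and 3 do not involve the loss. They give a null space property for all concave losses at once.

**Proposition 2.** *There is an absolute $c>0$ such that, for every concave loss $\rho$, every $Z\in\mathcal E$ and every $c\,\omega(\rho,d)$-sparse set $\Omega$,*
$$\sum_{(i,j)\in\Omega}\rho(|Z_{ij}-Z^*_{ij}|)\le\frac14\sum_{i\ne j}\rho(|Z_{ij}-Z^*_{ij}|).$$
*The required size of $n$ does not depend on $\rho$, $Z$ or $\Omega$.*

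### 3.3 Complete Result

**Theorem 1.** *In the model of Section 2.1, let $\rho$ be a concave loss. Then:*

*(a) the tolerance of (2) lies between $c\,\omega(\rho,d)$ and $4\,\omega(\rho,d)$;*

*(b) the same holds if the rank of $Z$ is capped at any $r\ge d+1$;*

*(c) for every symmetric $T$ and every $c\,\omega(\rho,d)$-sparse $\Omega$, any $\hat Z\in\mathcal E$ whose objective is at most that of $Z^*$ satisfies*
$$\sum_{i\ne j}\rho(|\hat Z_{ij}-Z^*_{ij}|)\le4\sum_{(i,j)\notin\Omega}\rho(|T_{ij}-Z^*_{ij}|).$$

Applying Proposition 2 to the $\ell_0$ loss gives the following.

**Corollary 1.** *If $Z\in\mathcal E$ agrees with $Z^*$ outside a $c$-sparse set, then $Z=Z^*$.*

| loss | tolerance of (2) | upper bound for any permutation-invariant convex $\Phi$ |
|---|---|---|
| any convex loss | $\le\kappa_d$ | $\kappa_d$ |
| $\ell_1$ | $\Theta(d^{-1/2})$ | $\kappa_d$ |
| Geman, Laplace, log-sum, minimax concave | $\Theta(d^{-1/2})$ | $\kappa_d$ |
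| $\ell_p$, $0<p<1$ | $\Theta(d^{-p/2})$ | $10\,d^{-p/2}$ |
| $\ell_0$ | $\Theta(1)$ | – |

Table 1: Tolerance for uniformly random points as $n\to\infty$. All hidden constants are absolute.

**Remark 2.** The guarantees cited in Section 1 hold for all incoherent matrices, with explicit sizes and efficient algorithms. Ours need equidistributed points and large $n$, and give no algorithm for nonconvex $\rho$. Also, tolerance measures exact recovery. The attacks on the bounded losses of Example 1 use small changes, so these losses may still reduce the size of the error.

## 4 Conclusion

For random points with all pairs observed, we determined the tolerance of every concave loss in unit-diagonal semidefinite kernel learning, up to absolute constants. Flattening a loss at large residuals does not improve the order of this tolerance. A better order requires infinite slope at zero, and the $\ell_p$ losses realize every exponent between that of $\ell_1$ and a constant. Extending the guarantee to sparsely observed pairs, and to $n$ polynomial in $d$, remains open.

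## References

[Adler and Taylor, 2007] R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.

[Blum *et al.*, 1993] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *JCSS*, 1993.

[Cayton and Dasgupta, 2006] L. Cayton and S. Dasgupta. Robust Euclidean embedding. In *ICML*, 2006.

[Chandrasekaran *et al.*, 2011] V. Chandrasekaran, S. Sanghavi, P. Parrilo, and A. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIOPT*, 2011.

[Chen *et al.*, 2013] Y. Chen, A. Jalali, S. Sanghavi, and C. Caramanis. Low-rank matrix recovery from errors and erasures. *IEEE Trans. Inf. Theory*, 2013.

[Deng and Wang, 2025] T. Deng and T. Wang. Robust multi-dimensional scaling via accelerated alternating projections. arXiv:2501.02208.

[Gong *et al.*, 2026] P. Gong, L. Lai, and J. Ma. Certifying optimality in nonconvex robust PCA. arXiv:2601.21333.

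[Gribonval and Nielsen, 2007] R. Gribonval and M. Nielsen. Highly sparse representations from dictionaries are unique and independent of the sparseness measure. *ACHA*, 2007.

[Hsu *et al.*, 2011] D. Hsu, S. Kakade, and T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Trans. Inf. Theory*, 2011.

[Hu and Yao, 2019] E.-L. Hu and Q. Yao. Robust learning from noisy side-information by semidefinite programming. In *IJCAI*, 2019.

[Kirszbraun, 1934] M. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 1934.

[Moser, 1965] J. Moser. On the volume elements on a manifold. *Trans. AMS*, 1965.

[Netrapalli *et al.*, 2014] P. Netrapalli, U. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain. Non-convex robust PCA. In *NeurIPS*, 2014.

[O'Donnell, 2014] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[van der Vaart and Wellner, 1996] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

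[Yao *et al.*, 2022] Q. Yao, H. Yang, E.-L. Hu, and J. Kwok. Efficient low-rank semidefinite programming with robust loss functions. *TPAMI*, 2022.

## A Proofs

### A.1 Tools

We use four standard results.

- **(T1)** A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant [Kirszbraun, 1934].
- **(T2)** (Sudakov–Fernique.) Of two Gaussian processes with equal means, the one whose increments all have larger variance has the larger expected supremum [Adler and Taylor, 2007].
- **(T3)** (Hypercontractivity.) Two standard Gaussian vectors with correlation $\pm1/2$ both lie in a set of Gaussian measure $\mu$ with probability at most $\mu^{4/3}$ [O'Donnell, 2014].
- **(T4)** Clip the functions in a linear space of dimension $k\ge1$ to $[-1,1]$. Under any probability measure, the resulting class has $L^2$ covering numbers at most $(C/\epsilon)^{Ck}$ [van der Vaart and Wellner, 1996, Section 2.6]. By Dudley's bound, its image in $\mathbb R^d$ under an $L$-Lipschitz map has Gaussian width at most $CL\sqrt k$.

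A concave loss is subadditive and satisfies $\rho(Kt)\le K\rho(t)$ for $K\ge1$. If at most $N$ nonnegative numbers have sum at most $Y$, their losses sum to at most $N\rho(Y/N)$.

We work on the almost sure event that the even-indexed and the odd-indexed points are both equidistributed.

**Lemma 4.** *Suppose the empirical measures of $n$-point sets converge weakly to the uniform measure. Then the sphere can be partitioned into $n$ cells of measure $1/n$, with the $i$-th cell within distance $\eta=\eta_n\to0$ of the $i$-th point. Two such families of the same size can be matched by a bijection that moves each point by $o(1)$.*

*Proof.* Cut the sphere into finitely many small pieces with positive measure and null boundary. Join two pieces when their closures meet, which gives a connected graph. The mass discrepancies of the pieces tend to zero, so they are cancelled by a flow along a spanning tree whose values tend to zero. For large $n$, all mass can therefore be sent to its own piece or to an adjacent one. The uniform measure has no atoms, so this gives the cells.

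For two such partitions, the matrix of overlaps is a multiple of a doubly stochastic matrix. Its support therefore contains a permutation. ∎

In particular, for large $n$ and every unit vector $v$,
$$0.9\le\frac1n\sum_i\langle v,g_i\rangle^2\le1.1,\qquad\frac1n\sum_i\langle v,g_i\rangle^8\le C.\tag{4}$$
For small $\beta$, Hölder's inequality then gives $G_J^\top G_J/n\succeq I/2$.

### A.2 Proof of Lemma 1

Choose $t\in(0,1]$ with $\alpha>4\rho(t/\sqrt d)/\rho(t)$, and let $K$ consist of the first $N=\lfloor\alpha n\rfloor$ objects. Let $Z'$ be the Gram matrix of the vectors $(\sqrt{1-t}\,x_i,\sqrt t)$ for $i\in K$ and $(x_i,0)$ for $i\notin K$. Let $T=Z'$ on $K\times K$, and $T=Z^*$ elsewhere.

Within $K$, we have $Z'_{ij}-Z^*_{ij}=t(1-Z^*_{ij})$. So the loss of $Z^*$ is at least $(\frac12-o(1))N^2\rho(t)$.

The matrix $Z'$ has residuals only between $K$ and its complement, where they are at most $t|Z^*_{ij}|$. Since $\kappa_d<1/\sqrt d$, Jensen's inequality bounds its loss by $2Nn\rho(t/\sqrt d)$. This is smaller. ∎

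### A.3 Proof of Proposition 1

**Moving the points.** We use the flow construction of [Moser, 1965]. For a unit vector $e$ and small $\theta>0$, let $\phi_e$ be the time-$\theta$ map of
$$\frac{dx}{ds}=\frac{e-\langle e,x\rangle x}{1+(d-1)s\langle e,x\rangle}.$$
The numerator is the spherical gradient of $\langle e,x\rangle$, whose Laplacian is $-(d-1)\langle e,x\rangle$. By the continuity equation, $\phi_e$ sends the uniform density to $1+(d-1)\theta\langle e,x\rangle$. Hence the images under $\phi_e$ and $\phi_{-e}$ average to the uniform measure.

For uniform $x$, we get $\mathbb E_x\phi_e(x)=\sqrt{a_2}\,e$, where $a_2=((d-1)\theta/d)^2$. For uniform $e$, rotational symmetry gives $\mathbb E_e\phi_e(x)=(1-a_1)x$, where
$$a_1=\tfrac12\mathbb E_e\|\phi_e(x)-x\|^2=(1+o(1))\frac{d-1}{2d}\theta^2 .$$
Thus $2a_1/a_2\to d/(d-1)\le3/2$ as $\theta\to0$.

Fix small $\varepsilon$, and then small $\theta$. Choose a finite set $\mathcal D=-\mathcal D$ of directions such that the average of $\phi_e(x)$ over $\mathcal D$ is within $\varepsilon a_1$ of $(1-a_1)x$ for every $x$.

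**The competitor.** Let $K$ consist of the first $N=2\lfloor\alpha n/2\rfloor$ objects, and put $s_i=(-1)^i$. For each $e\in\mathcal D$, the points $\phi_{s_ie}(x_i)$, $i\in K$, are equidistributed. By Lemma 4, some permutation $\pi_e$ of $K$ satisfies
$$\max_{i\in K}\|x_{\pi_e(i)}-\phi_{s_ie}(x_i)\|\to0.$$
Let $Z'$ be the average over $e\in\mathcal D$ of the corresponding relabelings of $Z^*$. Then $\Phi(Z')\le\Phi(Z^*)$ and $\operatorname{rank}Z'\le d|\mathcal D|$.

For large $n$, the matrix $\Delta=Z'-Z^*$ has the following properties.

1. It vanishes outside the rows and columns of $K$. For $i\in K$ and $j\notin K$, we have $|\Delta_{ij}|\le a_1(|Z^*_{ij}|+2\varepsilon)$.
2. The mean of $|\Delta_{ij}|$ over $K\times K$ is at least $\bar a=(1-\varepsilon)a_2$. Indeed, the mean of $s_is_j\Delta_{ij}$ is the average over $e$ of $\|N^{-1}\sum_Ks_ix_{\pi_e(i)}\|^2-\|N^{-1}\sum_Ks_ix_i\|^2$, which tends to $a_2$.
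3. Every entry satisfies $|\Delta_{ij}|\le2(1+2\varepsilon)a_1+(1+\varepsilon)\theta^2\le4a_2$. This follows by expanding the inner products in the two displacements, each of length at most $(1+o(1))\theta$.

Set $T=Z'$ on $K\times K$, and $T=Z^*$ elsewhere.

**Case (a).** Suppose $\rho$ is convex. By property 2 and Jensen's inequality, the loss of $Z^*$ is at least $N^2\rho(\bar a)$. The entries in property 1 are at most $\bar a$, and $\rho(y)\le y\rho(\bar a)/\bar a$ for $y\le\bar a$. So the loss of $Z'$ is at most
$$2N(n-N)\,a_1(\kappa_d+3\varepsilon)\,\rho(\bar a)/\bar a.$$
For $\alpha=\kappa_d$, the ratio of this bound to $N^2\rho(\bar a)$ tends to $(1-\kappa_d)d/(d-1)$ as $n\to\infty$ and $\theta,\varepsilon\to0$. This limit is less than $1$, because $\kappa_d>1/d$.

If instead $0<\rho'(0+)<\infty$, take $\theta$ so small that $\rho$ is within a factor $1\pm\varepsilon$ of a linear function on $[0,4a_2]$. Then use property 3 and the linear case.

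**Case (b).** Choose a small $\theta$ with $\alpha>10\rho(a_2/\sqrt d)/\rho(a_2)$. Concavity gives $\rho(y)\ge y\rho(a_2)/(4a_2)$ on $[0,4a_2]$. By properties 2 and 3, the loss of $Z^*$ is at least $N^2\rho(a_2)/5$. By property 1 and Jensen's inequality, the loss of $Z'$ is at most $2Nn\rho(a_2/\sqrt d)$, which is smaller. ∎

### A.4 Selecting the Core

For $\gamma\in\mathbb R^d$, let $\iota(\gamma)$ be the index of the cell from Lemma 4 that contains $\gamma/\|\gamma\|$, and put $\chi(\gamma)=\|\gamma\|/\sqrt d$. Then
$$\|\gamma-\chi g_\iota\|\le\eta\sqrt d\,\chi.\tag{5}$$
If $\gamma$ is standard Gaussian, then $\iota$ is uniform and independent of $\chi$. Also $\mathbb E\chi\ge1/2$, $\mathbb E\chi^2=1$ and $\mathbb E\chi^4\le3$.

Let $\Gamma=(\gamma_0,\gamma_1,\gamma_2)$ consist of standard Gaussian vectors with pairwise correlation $-1/2$, so that $\gamma_0+\gamma_1+\gamma_2=0$. Write $\iota_l=\iota(\gamma_l)$.

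Start with the set $R$ of rows having $q_i>q$ or $q'_i>q'$. It has fewer than $2\beta n$ elements. While some $i\notin R$ has $\Pr(\iota_1\in R\mid\iota_0=i)>10^{-3}$, add it to $R$.

Suppose $|R|$ reaches $\lceil4\beta n\rceil$, and put $\mu=|R|/n\le5\beta$. At least half of $R$ was added, so $\Pr(\iota_0,\iota_1\in R)\ge10^{-3}\mu/2$. For small $\beta$, this contradicts (T3). Hence the process stops with $|R|<4\beta n$, and we let $J$ be the complement of $R$.

Call $\Gamma$ *good* if $\iota_0,\iota_1,\iota_2\in J$. Then
$$\Pr(\Gamma\text{ is not good}\mid\iota_0=i)\le0.002\qquad\text{for every }i\in J.\tag{6}$$

### A.5 Proof of Lemma 2

We sum (3) over triples of rows to remove the terms that are linear in the row, as in the linearity test of [Blum *et al.*, 1993].

Put $b(\gamma)=\chi b_\iota$ and $w(\gamma)=\chi w_\iota$ if $\iota\in J$, and set both to zero otherwise. Define
$$\bar b=\mathbf 1_{\rm good}\sum_{l=0}^2b(\gamma_l),\qquad\bar w=\mathbf 1_{\rm good}\sum_{l=0}^2w(\gamma_l),\qquad\bar\Sigma=\mathbb E\,\bar b\bar b^\top.$$

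**Step 1: $\bar\Sigma\succeq\Sigma_b$.** Fix $\xi\in\mathbb R^d$ and let $f(\gamma)=\langle b(\gamma),\xi\rangle$, so that $\|f\|_2^2=\xi^\top\Sigma_b\xi$. Let $f_k$ be its Hermite component of degree $k$. Since $\sum_Jb_jg_j^\top=0$, (5) gives $\|f_1\|_2\le\eta\sqrt d\,\|f\|_2$. Therefore, for large $n$,
$$\mathbb E\Big(\sum_lf(\gamma_l)\Big)^2=3\sum_{k\ge0}\big(1+2(-\tfrac12)^k\big)\|f_k\|_2^2\ge\tfrac94\big(\|f\|_2^2-\|f_1\|_2^2\big)\ge2\|f\|_2^2.$$
By (6) and Cauchy–Schwarz, the triples that are not good contribute at most
$$9\,\mathbb E\big[f(\gamma_0)^2\mathbf 1_{\rm not\ good}\big]\le9\sqrt{3\cdot0.002}\,\|f\|_2^2\le\|f\|_2^2.$$
This proves the claim. If $s_1\ge\dots\ge s_d$ are the eigenvalues of $\bar\Sigma^{1/2}$, it follows that $\nu\le\sum_ks_k$.

**Step 2: isolating one eigenvalue.** Define
$$\tilde H(\gamma,\gamma')=\langle b(\gamma),\gamma'\rangle+\langle\gamma,b(\gamma')\rangle+\gamma^\top B\gamma'+\langle w(\gamma),w(\gamma')\rangle .$$
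Take $\gamma,\gamma'$ independent. By (3) and (5), on the event that both indices lie in $J$, the function $\tilde H$ differs from $\chi(\gamma)\chi(\gamma')H_{\iota(\gamma)\iota(\gamma')}$ by a term of $L^2$ norm at most $2\eta d(\nu+\|B\|_*)$. Put $\hat q=q+2\eta d(\nu+\|B\|_*)$.

Fix $k$ with $s_k>0$, and let $P_k$ project onto the top $k$ eigenvectors of $\bar\Sigma$. With inverses taken on the range, set
$$r=\bar\Sigma^{-1/2}P_k\bar b,\qquad M=s_k\bar\Sigma^{-1/2}P_k.$$
Then $\mathbb E\,rr^\top=P_k$, and $M$ is a symmetric contraction.

Take standard Gaussian vectors $\gamma,\tilde\gamma$, independent of each other and of $\Gamma$. The vectors $\gamma^\pm=M\gamma\pm(I-M^2)^{1/2}\tilde\gamma$ are again standard Gaussian. Put $\hat w=w(\gamma^+)+w(\gamma^-)$. For good $\Gamma$,
$$\zeta:=\sum_{l=0}^2\sum_\pm\tilde H(\gamma_l,\gamma^\pm)=2s_k\langle r,\gamma\rangle+\langle\bar w,\hat w\rangle.\tag{7}$$

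Let $\mathcal G$ be the event that $\Gamma$ is good, both $\iota(\gamma^\pm)$ lie in $J$, and the six corresponding entries of $H$ are at most $q$ in absolute value. Then $\|\zeta\mathbf 1_{\mathcal G}\|_2\le6\hat q$. For every good $\Gamma$, we also have $\Pr(\mathcal G^c\mid\Gamma)\le8\beta+6\beta=14\beta$.

**Step 3: clipping.** Let $\psi$ clip its argument to $[-\tau,\tau]$, where $\tau=2s_k\|r\|$ depends on $\Gamma$. Note that $r=0$ when $\Gamma$ is not good. For a standard normal variable $\xi_0$,
$$\mathbb E\big[\psi(2s_k\langle r,\gamma\rangle)\langle r,\gamma\rangle\big]=2s_kk\Pr(|\xi_0|\le1)\ge1.36\,s_kk.$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\frac1n\sum_Jw_jw_j^\top$, padded with zeros. They sum to $\delta$. Let $Q$ project onto the top $k'$ eigenvectors, and put $\Lambda=(\sum_{l>k'}\lambda_l^2)^{1/2}$. Then $\|\langle\bar w,(I-Q)\hat w\rangle\|_2\le6\Lambda$.

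In the last expectation, replace $\psi(2s_k\langle r,\gamma\rangle)$ by $\psi(-\langle\bar w,Q\hat w\rangle)$. On $\mathcal G$, (7) and Cauchy–Schwarz bound the change by $6\sqrt k(\hat q+\Lambda)$. On $\mathcal G^c$, conditioning on $\Gamma$ bounds the change by $4\sqrt{14\beta}\,s_kk$. For small $\beta$, we obtain
$$s_kk\le6\sqrt k(\hat q+\Lambda)+\mathbb E_\gamma\sup_{z\in\operatorname{range}Q}\big\langle\mathbb E_\Gamma[\psi(\langle\bar w,z\rangle)r],\gamma\big\rangle.$$

The map $f\mapsto\mathbb E_\Gamma[fr]$ is a contraction from $L^2$ to $\mathbb R^d$. Apply (T4) to the functions $\langle\bar w/\tau,z\rangle$, under the law of $\Gamma$ reweighted by $\tau^2$. This bounds the last term by $C\|\tau\|_2\sqrt{k'}=2Cs_k\sqrt{kk'}$. The term is zero if $k'=0$.

Take $k'=\lfloor c_0k\rfloor$ for a small absolute $c_0$, and absorb this term into the left side. Then
$$s_k\le\frac{12}{\sqrt k}\Big(\hat q+\Big(\sum_{l>c_0k}\lambda_l^2\Big)^{1/2}\Big).$$

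**Step 4: summing.** This is Stechkin's inequality. Grouping indices into dyadic blocks bounds the last square root by $\sum_{j:\,2^{j+1}>c_0k}2^{j/2}\lambda_{2^j}$. Summing over $k\le d$ gives
$$\nu\le C\sqrt d\,\hat q+C\sum_{j\ge0}2^j\lambda_{2^j}\le C(\sqrt d\,\hat q+\delta).$$
For large $n$, we have $2C\eta d^{3/2}\le1/2$, and the lemma follows. ∎

### A.6 Proof of Lemma 3

**Step 1: sparse vectors lie on a Lipschitz graph.** Give $\mathbb R^J$ the norm $\|h\|^2=\frac1n\sum_Jh_j^2$. Each $h$ splits uniquely as $h_j=\langle v,g_j\rangle+u_j$, with $u$ orthogonal to the linear functions of $g_j$.

Suppose $h$ has at most $\theta n$ nonzero entries. By (4) and Hölder's inequality,
$$\|\langle v,g\rangle\|^2=\big\langle h,\langle v,g\rangle\big\rangle\le C\theta^{1/4}\|h\|\,\|v\|.$$
Since $G_J^\top G_J/n\succeq I/2$, it follows for small $\theta$ that
$$\|v\|\le C\theta^{1/4}\|u\|.\tag{8}$$

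Apply (8) to differences of vectors with at most $\beta n$ nonzero entries. On such vectors, $v=F(u)$ for an odd $\epsilon$-Lipschitz map $F$, where $\epsilon=C\beta^{1/4}\le1$. Extend $F$ to $\mathbb R^J$ by (T1), and replace the extension by its odd part.

By (3), row $i$ of $H$, restricted to $J$, splits into $v_i$ and
$$u_i=\big(\langle g_i,b_j\rangle+\langle w_i,w_j\rangle\big)_{j\in J}.$$
This row is within $q_i$ of a vector with at most $\beta n$ nonzero entries. Hence
$$\|v_i-F(u_i)\|\le3q_i.\tag{9}$$

Put $S=\nu+\delta$. We can write $u_i=Az_i$, where
$$z_i=(\Sigma_b^{1/4}g_i,\,w_i),\qquad A(z',z'')_j=\langle\Sigma_b^{-1/4}z',b_j\rangle+\langle z'',w_j\rangle.$$
In the chosen norm on $\mathbb R^J$, we have $\|A\|_F^2=S$. For a set $\mathcal I$ of rows, let $\delta_{\mathcal I}=\frac1n\sum_{\mathcal I}W_{ii}$. By (4), $\frac1n\sum_{\mathcal I}\|z_i\|^2\le2\nu+\delta_{\mathcal I}$.

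**Step 2: Gaussian comparison.** Let $z$ be any random vector coupled with a standard Gaussian $\gamma$, and let $t>0$. Since $F$ is odd,
$$|\langle F(Az),\gamma\rangle|\le t\|z\|^2+\sup_y\big(\langle F(Ay),\gamma\rangle-t\|y\|^2\big).$$
Let $\gamma'$ be standard Gaussian in $\mathbb R^J$ with its chosen norm. By (T2), the expected supremum is at most
$$\mathbb E\sup_y\big(\epsilon\langle Ay,\gamma'\rangle-t\|y\|^2\big)=\frac{\epsilon^2S}{4t}.$$
Optimizing over $t$ gives $\mathbb E|\langle F(Az),\gamma\rangle|\le\epsilon(S\,\mathbb E\|z\|^2)^{1/2}$.

Apply this with $z=z_{\iota(\gamma)}\mathbf 1_{\iota(\gamma)\in\mathcal I}$, and with $O\gamma$ in place of $\gamma$ for an orthogonal matrix $O$. Use (5), (9), $\mathbb E\chi\ge1/2$ and $\eta\sqrt d\le1$. This yields
$$\frac1n\sum_{i\in\mathcal I}|\langle v_i,Og_i\rangle|\le6\epsilon(S+\delta_{\mathcal I})+\frac{3\sqrt d}n\sum_{i\in\mathcal I}q_i.\tag{10}$$

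**Step 3: closing the estimate.** We have $G_J^\top G_JB=\sum_Jg_jv_j^\top$. The nuclear norm is the maximal pairing with an orthogonal matrix, so (10) with $\mathcal I=J$ gives
$$\|B\|_*\le24\epsilon S+6\sqrt d\,q.$$
Since $H_{ii}=0$, (3) gives $W_{ii}=g_i^\top Bg_i-2\langle v_i,g_i\rangle$. Hence, for every $\mathcal I$,
$$\delta_{\mathcal I}\le2\|B\|_*+12\epsilon(S+\delta_{\mathcal I})+\frac{6\sqrt d}n\sum_{i\in\mathcal I}q_i.\tag{11}$$

Take $\mathcal I=J$ and combine with Lemma 2. This gives $S\le C\epsilon S+C\sqrt d\,q$, with $C$ independent of $\beta$. Now fix $\beta$ so small that $C\epsilon\le1/2$ and $12\epsilon\le1/2$. The first assertion follows.

Inequality (11) then becomes $\delta_{\mathcal I}\le C_2\sqrt d\,(q+\frac1n\sum_{\mathcal I}q_i)$. Taking $\mathcal I=\{i:W_{ii}>C_2\sqrt d\,q_i\}$ proves the second assertion. ∎

### A.7 Proof of Proposition 2

Put $\omega=\omega(\rho,d)$ and $\alpha=c\,\omega\le c$. Replace $\rho(t)$ by $\rho(\min(t,1))$. Since $|H_{ij}|\le2$, this changes each term by a factor of at most $2$. So it suffices to prove the bound with $1/8$ in place of $1/4$. The new loss satisfies $\rho(\sqrt d\,t)\le\rho(t)/\omega$ for all $t\ge0$.

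Let $L=n^{-2}\sum_{i\ne j}\rho(|H_{ij}|)$. By the definition of the quantiles,
$$\frac1n\sum_i\rho(q_i)+\rho(q)\le CL,\qquad\frac1n\sum_i\rho(q'_i)+\rho(q')\le\frac{CL}{\sqrt\alpha}.\tag{12}$$

Put $m_i=S+\|z_i\|^2$. Then $m_i\ge W_{ii}$ and $m_i\ge\sqrt S\,\|z_i\|\ge\|u_i\|$. By Lemma 3 and (4), $m_i$ is at most $C_2\sqrt d\,q_i$ plus a nonnegative remainder whose mean over $i$ is at most $C\sqrt d\,q$. Subadditivity, Jensen's inequality and (12) give
$$\frac1n\sum_i\rho(m_i)\le\frac{CL}\omega.\tag{13}$$

Row $i$ is also within $q_i'$ of a vector with at most $\sqrt\alpha\,n$ nonzero entries. Applying (8) with $\theta=\sqrt\alpha$, we obtain
$$\|v_i\|\le C\alpha^{1/8}\|u_i\|+Cq'_i.$$
Moreover, $\frac1n\sum_J\|u_j\|^2\le2S^2$, so
$$\|B\|_F\le C\Big(\frac1n\sum_J\|v_j\|^2\Big)^{1/2}\le C\alpha^{1/8}S+Cq'.$$

Let $\Omega_i$ be row $i$ of $\Omega$. For any vector $y$, (4) and Hölder's inequality give $\sum_{j\in\Omega_i}|\langle y,g_j\rangle|\le C\alpha^{7/8}n\|y\|$. Hence
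$$\sum_{j\in\Omega_i}\rho(|\langle y,g_j\rangle|)\le\alpha n\,\rho(C\alpha^{-1/8}\|y\|).$$

Use this with $y=v_i$ and $y=Bg_i$ in the first line of (3). Also use the symmetry of $\Omega$, the bound $|W_{ij}|\le\max(m_i,m_j)$, and $\frac1n\sum_i\|Bg_i\|\le C\|B\|_F$. Together with (12) and (13), this gives
$$\begin{aligned}\frac1{n^2}\sum_\Omega\rho(|H_{ij}|)&\le C\alpha\Big[\frac1n\sum_i\rho(m_i)+\alpha^{-1/8}\Big(\frac1n\sum_i\rho(q_i')+\rho(q')\Big)\Big]\\&\le CL\Big(\frac\alpha\omega+\alpha^{3/8}\Big).\end{aligned}$$
This is at most $L/8$ when $c$ is small. Every requirement on $n$ involved only $d$, $\eta_n$ and absolute constants. ∎

### A.8 Proof of Theorem 1

Put $H=\hat Z-Z^*$. By subadditivity, passing from $Z^*$ to $\hat Z$ changes the loss of a pair in $\Omega$ by at least $-\rho(|H_{ij}|)$. It changes the loss of any other pair by at least $\rho(|H_{ij}|)-2\rho(|T_{ij}-Z^*_{ij}|)$. Summing and applying Proposition 2,
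$$0\ge\frac12\sum_{i\ne j}\rho(|H_{ij}|)-2\sum_{(i,j)\notin\Omega}\rho(|T_{ij}-Z^*_{ij}|).$$
This is (c).

Under a $c\,\omega$-attack, the last sum vanishes, so $Z^*$ is the unique minimizer. Lemma 1 supplies the upper bound in (a). Its competitor has rank at most $d+1$, and $Z^*$ has rank at most $d$, which proves (b). ∎
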